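\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}

\title{A short proof of implicit regularization in\\ Heavy-ball stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Lyu, Zhang and Wang proved that stochastic gradient descent with Heavy-ball momentum (SGD+M) and step size $h$ stays within $O(h^2)$ of the gradient flow of an explicit modified loss, for every sequence of mini-batches. We ask: \textit{can this loss and its error bound be read directly from the iterates?} First, we join the iterates by line segments and observe that the gap between the velocity of this polygon and the driving force is multiplied exactly by the momentum parameter at each corner. Then we integrate the gap, which produces the implicit regularizer and a sawtooth of mean zero. One use of Gr\"onwall's inequality finishes the proof. The argument needs no expansion of the modified flow, no auxiliary iteration and no stability analysis of the momentum recursion. It proves the full theorem with an explicit constant and without fourth derivatives. The full-batch case (GD+M) follows.
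\end{abstract}

\section{Introduction}

An over-parameterized network has many parameter vectors that fit its training data, and the optimizer decides which one is returned. One way to describe this preference is to find a modified loss whose gradient flow tracks the optimizer more accurately than the flow of the training loss does. For gradient descent (GD), the two losses differ by a multiple of the squared gradient norm. This effect is called implicit gradient regularization (IGR) \citep{barrett}.

The Heavy-ball method \citep{polyak} is harder to treat, because each step remembers all earlier gradients. \citet{ghosh} found its modified loss for an arbitrary sequence of mini-batches and proved a global $O(h^2)$ error bound. In this paper we give a simpler proof of that result, their Theorem 5.1, and deduce its full-batch form, their Theorem 4.1. We keep their theorem numbers.

Their proof substitutes the continuous trajectory into the discrete recursion. We substitute the discrete trajectory into the differential equation. The curve to be differentiated is then piecewise linear, and the only stability estimate needed is the one for a first-order ODE.

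\section{Related literature}

IGR was identified for GD by \citet{barrett} and for SGD, averaged over batch orders, by \citet{smith}. For deterministic momentum methods, \citet{farazmand} and \citet{kovachki} obtained a reduced first-order dynamics on an attracting invariant manifold.

We know of two routes to a pathwise bound that is valid from the first iteration. The first is due to \citet{ghosh}, who introduced the piecewise ODE and the functions $G_k$ used below. They expand its solution on both sides of each grid point and propagate the truncation error through the two-step recursion. \citet{lyu} carry this method to arbitrary order in the full-batch case. Piecewise ODEs have also been derived for Adam \citep{cks} and for min-max games \citep{feng}.

The second route first removes the memory. \citet{csa} expand all past iterates around the current one to construct a memoryless iteration close to the given algorithm. \citet{csb} do this to every order for mini-batch Heavy-ball, and obtain the piecewise ODE by a further backward error analysis (their Corollary 6.1).

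Our tools have precedents. Treating a numerical polygon as an approximate solution of an ODE is classical \citep[Chapter I]{hnw}. So is summing residuals before taking norms \citep{spijker}. Unrolling the gap between the momentum and the current gradient is common in convergence proofs, for example in \citet{cutkosky}. Moving exponentially weighted past terms to the current point is the idea behind memory removal \citep{cks,csa}. Our contribution is to measure the gap against $\nabla G_k$ along the polygon, where it obeys an exact identity from which the theorem follows directly.

\section{Implicit gradient regularization for gradient descent, seen from the polygon}

Throughout, $0\le\beta<1$, $t_k=kh$ and $\beta^0=1$. Norms are Euclidean for vectors and spectral for matrices.

\begin{definition}
A loss $E\in C^2(\mathbb{R}^p)$ is \emph{$L$-regular} if $\|\nabla E\|\le L$ and $\|\nabla^2E\|\le L$ everywhere, and $\nabla^2E$ is $L$-Lipschitz.
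\end{definition}

\begin{definition}
The \emph{polygon} of a sequence of iterates $\x^k$ is the continuous curve
\[
\X(t)=\x^k+(t-t_k)\bv_k\quad (t_k\le t<t_{k+1}),\qquad \bv_k=\frac{\x^{k+1}-\x^k}{h}.
\]
At grid points, time derivatives are taken from the right.
\end{definition}

Plain GD already shows the mechanism. Let $E$ be $L$-regular and put $\bu=\nabla^2E\,\nabla E$. Since $\bv_k=-\nabla E(\x^k)$, on the $k$th segment we have
\[
\X'(t)+\nabla E(\X(t))=\int_{t_k}^t\nabla^2E(\X(s))\bv_k\,ds=-(t-t_k)\,\bu(\x^k)+O(h^2).
\]
The residual of the polygon in the gradient flow equation is thus a sawtooth with mean $-\frac h2\bu$. Adding $\frac h4\|\nabla E\|^2$ to the loss adds $\frac h2\bu$ to the residual and centers the sawtooth. The residual still has size $O(h)$, but its integral over a bounded time interval is now $O(h^2)$. Only this integral enters Gr\"onwall's inequality.

\section{Implicit gradient regularization for full-batch Heavy-ball momentum}

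We state the full-batch result first. It is deduced from the stochastic one in Appendix~\ref{app:full}.

\begin{theorem}[IGR-M; \citealp{ghosh}]\label{thm:full}
Let $E$ be $L$-regular, let $0<h\le T$, and let
\[
\x^{k+1}=\x^k-h\nabla E(\x^k)+\beta(\x^k-\x^{k-1})\quad(k\ge0),\qquad \x^{-1}=\x^0.
\]
There is a constant $C=C(L,\beta,T)$ with the following properties.

\emph{(a)} Let $\tx$ be the continuous curve with $\tx(0)=\x^0$ that solves, on $[t_k,t_{k+1})$,
\begin{equation}\label{eq:fullode}
\tx'=-\frac{1-\beta^{k+1}}{1-\beta}\nabla E(\tx)-\frac{h\gamma_k(1+\beta)}{2(1-\beta)^3}\nabla^2E(\tx)\nabla E(\tx),
\end{equation}
where $\gamma_k=1-\beta^{2k+2}-4(k+1)\beta^{k+1}\frac{1-\beta}{1+\beta}$. Then $\|\tx(t_k)-\x^k\|\le Ch^2$ whenever $t_k\le T$.

\emph{(b)} For an integer $m\ge0$, let $\z$ solve
\[
\z'=-\frac{\nabla\hat E(\z)}{1-\beta},\qquad \z(t_m)=\x^m,\qquad\text{where}\quad \hat E=E+\frac{(1+\beta)h}{4(1-\beta)^2}\|\nabla E\|^2.
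\]
Then $\|\z(t_k)-\x^k\|\le C(h^2+h\beta^{m+1})$ whenever $t_m\le t_k\le T$. In particular, the error is $O(h^2)$ if $\beta^{m+1}\le h$.
\end{theorem}

\begin{remark}
\citet{ghosh} state that the ODE becomes autonomous after logarithmically many iterations. Part (b) is that statement with the initial condition made explicit.
\end{remark}

\subsection{IGR-M in a 1D linear model}

The waiting time in part (b) cannot be dropped. Take $E(x)=x$ and $m=0$. Then $v_k=-(1-\beta^{k+1})/(1-\beta)$ and $z'=-1/(1-\beta)$, so
\[
x^k-z(t_k)=\frac{h\beta(1-\beta^k)}{(1-\beta)^2}.
\]
For $\beta>0$ and $k\ge1$ this has order $h$. The piecewise flow \eqref{eq:fullode} is exact in this example.

\section{Implicit regularization in mini-batch SGD with momentum}

Let $E_k$ be the loss of the mini-batch used at step $k$. The (SGD+M) iterates are
\begin{equation}\label{eq:hb}
\x^{k+1}=\x^k-h\nabla E_k(\x^k)+\beta(\x^k-\x^{k-1})\quad(k\ge0),\qquad \x^{-1}=\x^0.
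\end{equation}
The starting point and the batch sequence are arbitrary, so the next theorem holds for every realization of any sampling scheme.

\begin{theorem}[Stochastic IGR-M; \citealp{ghosh}]\label{thm:main}
Let every $E_k$ be $L$-regular and let $h,T>0$. Define
\[
G_k=\sum_{r=0}^k\beta^{k-r}E_r,\qquad
\hat E_k=G_k+\frac h4\Big(\|\nabla G_k\|^2+2\sum_{r=0}^{k-1}\beta^{k-r}\|\nabla G_r\|^2\Big).
\]
Let $\tx$ be the continuous solution of
\begin{equation}\label{eq:flow}
\tx'(t)=-\nabla\hat E_k(\tx(t))\quad(t_k\le t<t_{k+1}),\qquad \tx(0)=\x^0.
\end{equation}
Put $M=L/(1-\beta)$ and $\tau=h/(1-\beta)$. Then, whenever $t_k\le T$,
\begin{equation}\label{eq:bound}
\|\tx(t_k)-\x^k\|\le\big(4M^3T+\tfrac18M^2\big)\,e^{(M+2M^2\tau)T}\,\tau^2.
\end{equation}
In particular, $\|\tx(t_k)-\x^k\|\le C(L,\beta,T)\,h^2$ for all $0<h\le T$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It follows a single quantity, the gap $\w=\X'+\nabla G_k(\X)$ between the velocity of the polygon and the force $-\nabla G_k$.

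\begin{remark}[Origin of the weights]
Along segment $r$ the gap changes at the rate $-\frac12\nabla\|\nabla G_r\|^2+O(h)$, and at each corner it is multiplied by $\beta$. Seen from segment $k$, a past segment has acted for time $h$ and has been discounted $k-r$ times. The current segment has acted for time $h/2$ on average. These are the weights in $\hat E_k$.
\end{remark}

\begin{remark}[Hypotheses]\label{rem:hyp}
The main text of \citet{ghosh} asks for four derivatives. Their appendix also assumes that the derivatives of orders zero to four are uniformly bounded, which implies $L$-regularity. Some bound is necessary, since the conclusion can fail for a polynomial loss. However, if the $E_k$ come from a finite family of $C^3$ losses and the iterates up to time $T$ stay in a ball independent of $h$, then the $O(h^2)$ bound holds for all small $h$. Both facts are proved in Appendix~\ref{app:hyp}.
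\end{remark}

\section{Comparison with earlier proofs}

The proof of \citet{ghosh} has four parts. Each is either removed or replaced by a more elementary step.
\begin{enumerate}
\item They bound the first three time derivatives of $\tx$, which uses fourth derivatives of the losses. We use only the integral form of \eqref{eq:flow} and never differentiate that equation.
\item They check that a prescribed correction cancels the second-order terms in the left and right Taylor expansions of $\tx$. We apply the fundamental theorem of calculus on line segments, and the correction comes out of the computation.
\item They rearrange the correction into $\nabla\hat E_k$. Here it appears in that form.
\item They control the two-step error recursion by a joint induction on the error and its increment, with three tuned constants. We use Gr\"onwall's inequality for a first-order equation.
\end{enumerate}

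The route of \citet{csa,csb} goes through a third trajectory, the memoryless iteration. It needs one global comparison between Heavy-ball and that iteration, and another between that iteration and the ODE. Its second-order coefficient comes from a Taylor expansion over the whole history, as a triple sum that must be regrouped to give $\nabla\hat E_k$. Our proof has one comparison and no intermediate algorithm, and it produces the single sum in $\hat E_k$ directly. Those papers and \citet{lyu} also reach higher orders or other optimizers, which we do not attempt.

\section{Conclusion}

The modified loss of (SGD+M) centers the residual of the polygon through the iterates on each step, up to $O(h^2)$. This fact follows from one exact identity. It explains the form of the regularizer and gives the global error bound.

\appendix
\section*{Appendix}

Appendix~\ref{app:main} contains the whole proof of Theorem~\ref{thm:main}. Appendix~\ref{app:full} specializes it to full batches, and Appendix~\ref{app:hyp} justifies Remark~\ref{rem:hyp}. We use two textbook facts.
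\begin{itemize}
\item An ODE with a globally Lipschitz vector field has a unique global solution from each initial point.
\item (Gr\"onwall.) If $\phi$ is continuous, $\Lambda\ge0$, and $\phi(t)\le\delta+\Lambda\int_0^t\phi$ on $[0,T]$, then $\phi(t)\le\delta e^{\Lambda t}$. Indeed, $e^{-\Lambda t}(\delta+\Lambda\int_0^t\phi)$ is nonincreasing.
\end{itemize}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Each $G_k$ is $M$-regular. Hence $\bu_k:=\nabla^2G_k\nabla G_k=\frac12\nabla\|\nabla G_k\|^2$ is bounded by $M^2$ and is $2M^2$-Lipschitz. The field
\begin{equation}\label{eq:field}
\nabla\hat E_k=\nabla G_k+\frac h2\bu_k+h\sum_{r<k}\beta^{k-r}\bu_r
\end{equation}
is therefore Lipschitz with constant $\Lambda:=M+2M^2\tau$, and $\tx$ is well defined. For times $t$ and $s$ we write $k=\lfloor t/h\rfloor$ and $r=\lfloor s/h\rfloor$.

\paragraph{Step 1: an exact identity.}
With $\bv_{-1}=0$ and $G_{-1}=0$, the update \eqref{eq:hb} and the definition of $G_k$ give
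\[
\bv_k=\beta\bv_{k-1}-\nabla E_k(\x^k),\qquad \nabla G_k(\x^k)=\beta\nabla G_{k-1}(\x^k)+\nabla E_k(\x^k).
\]
The first equation shows that $\|\X'\|\le M$. Adding the two cancels $\nabla E_k$ and shows that the gap
\[
\w(t):=\X'(t)+\nabla G_k(\X(t))
\]
satisfies $\w(0)=0$ and $\w(t_k)=\beta\,\w(t_k^-)$ for $k\ge1$. Integrating one segment at a time, we get
\begin{equation}\label{eq:identity}
\w(t)=\int_0^t\beta^{k-r}\,\w'(s)\,ds.
\end{equation}
Here $\w'$ is the derivative inside a segment. There $\X'$ is constant, so
\begin{equation}\label{eq:rate}
\w'=\nabla^2G_r(\X)\,\X'=-\bu_r(\X)+\nabla^2G_r(\X)\,\w.
\end{equation}

\paragraph{Step 2: the residual is a sawtooth.}
The weights in \eqref{eq:identity} satisfy
\[
\int_0^t\beta^{k-r}\,ds\le h\sum_{j\ge0}\beta^j=\tau,\qquad
\int_0^t\beta^{k-r}(t-s)\,ds\le h^2\sum_{j\ge0}(j+1)\beta^j=\tau^2.
\]
The first form of \eqref{eq:rate} gives $\|\w'\|\le M^2$, so $\|\w\|\le M^2\tau$ by \eqref{eq:identity}. The second form then gives, for $s\le t$,
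\[
\|\w'(s)+\bu_r(\X(t))\|\le 2M^2\|\X(t)-\X(s)\|+M\|\w(s)\|\le 2M^3(t-s)+M^3\tau.
\]
Inserting this into \eqref{eq:identity} yields
\[
\Big\|\w(t)+h\sum_{r<k}\beta^{k-r}\bu_r(\X(t))+(t-t_k)\,\bu_k(\X(t))\Big\|\le3M^3\tau^2.
\]
Let $\mathbf R(t):=\X'(t)+\nabla\hat E_k(\X(t))$ be the residual of the polygon in \eqref{eq:flow}. By \eqref{eq:field}, the vector inside the norm equals $\mathbf R(t)+(t-t_k-\frac h2)\bu_k(\X(t))$. Replacing $\X(t)$ by $\x^k$ in the last term costs at most $\frac h2\cdot2M^2\cdot Mh\le M^3\tau^2$. Thus
\begin{equation}\label{eq:saw}
\big\|\mathbf R(t)+(t-t_k-\tfrac h2)\,\bu_k(\x^k)\big\|\le4M^3\tau^2.
\end{equation}

\paragraph{Step 3: integration.}
The integral of $t-t_k-\frac h2$ over $[t_k,t_{k+1}]$ is zero. Over an initial part of this interval, it has absolute value at most $h^2/8$. Hence \eqref{eq:saw} gives
\[
\Big\|\int_0^t\mathbf R(s)\,ds\Big\|\le\delta:=\big(4M^3T+\tfrac18M^2\big)\tau^2\qquad(0\le t\le T).
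\]
By \eqref{eq:flow} and the definition of $\mathbf R$,
\[
\X(t)-\tx(t)=\int_0^t\mathbf R(s)\,ds-\int_0^t\big[\nabla\hat E_r(\X(s))-\nabla\hat E_r(\tx(s))\big]\,ds.
\]
So $\phi=\|\X-\tx\|$ satisfies $\phi(t)\le\delta+\Lambda\int_0^t\phi$, and Gr\"onwall's inequality gives $\phi\le\delta e^{\Lambda T}$ on $[0,T]$. At $t=t_k$ this is \eqref{eq:bound}. If $h\le T$, then $\Lambda\le M+2M^2T/(1-\beta)$, which gives the last assertion. \qed

\section{Proof of Theorem \ref{thm:full}}\label{app:full}

(a) Apply Theorem~\ref{thm:main} with $E_k=E$, so that $G_r=\frac{1-\beta^{r+1}}{1-\beta}E$. Put $q=\beta^{k+1}$. Then \eqref{eq:field} becomes
\[
\nabla\hat E_k=\frac{1-q}{1-\beta}\nabla E+\frac{hS}{2(1-\beta)^2}\nabla^2E\,\nabla E,\qquad
S=2\sum_{r=0}^k\beta^{k-r}(1-\beta^{r+1})^2-(1-q)^2.
\]
The summand equals $\beta^{k-r}-2q+q\beta^{r+1}$. Therefore
\[
S=\frac{2(1-q)(1+\beta q)}{1-\beta}-4(k+1)q-(1-q)^2=\frac{1+\beta}{1-\beta}(1-q^2)-4(k+1)q=\frac{1+\beta}{1-\beta}\,\gamma_k,
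\]
and \eqref{eq:flow} is \eqref{eq:fullode}.

(b) The field $\mathbf F=\nabla\hat E/(1-\beta)$ is $\Lambda$-Lipschitz. By part (a),
\[
\|\nabla\hat E_k-\mathbf F\|\le M\beta^{k+1}+M^2\tau(1-\gamma_k),\qquad
\sum_{k\ge0}(1-\gamma_k)=\frac{\beta^2+4\beta}{1-\beta^2}\le\frac3{1-\beta}.
\]
Subtract the integral equations for $\tx$ and $\z$. For $t_m\le t\le T$ this gives
\[
\|\tx(t)-\z(t)\|\le\|\tx(t_m)-\x^m\|+M\tau\beta^{m+1}+3M^2\tau^2+\Lambda\int_{t_m}^t\|\tx(s)-\z(s)\|\,ds.
\]
The first term is $O(h^2)$ by (a), so Gr\"onwall's inequality gives $\|\tx(t)-\z(t)\|=O(h^2+h\beta^{m+1})$. Adding the bound (a) at $t=t_k$ completes the proof. \qed

\section{Proof of Remark \ref{rem:hyp}}\label{app:hyp}

\paragraph{Smoothness alone is not enough.}
Take $\beta=0$, $x^0=0$, $T=4$ and $E_k(x)=-x-x^3/3$. The modified flow is $\widetilde x'=(1+\widetilde x^2)(1-h\widetilde x)$, so $\widetilde x<1/h$ at all times. The iterates satisfy $x^{k+1}=x^k+h(1+(x^k)^2)$. They reach $1$ by time $1+h$. Once they have reached $2^j$, they reach $2^{j+1}$ within a further time $2^{-j}+h$. With $J=\lceil\log_2(2/h)\rceil$, they therefore reach $2/h$ by time $3+(J+1)h$. For small $h$ this time is less than $T$, and the error exceeds $1/h$.

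\paragraph{Bounded iterates are enough.}
Let $n=\lfloor T/h\rfloor$ and suppose that $\x^0,\dots,\x^n$ lie in a fixed ball $B$. Multiply each loss by a smooth compactly supported function equal to $1$ within distance $2$ of $B$. The new losses are $L$-regular for a common $L$ and generate the same iterates. The polygon stays in $B$ on $[0,t_n]$. By Step 3 of Appendix~\ref{app:main}, the new modified flow is within $Ch^2$ of the polygon on this whole interval. When $Ch^2\le1$, it stays in the region where the losses were not changed. It is then also the modified flow of the original losses. \qed

\end{document}
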